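# Keeping Both Accuracy and Speed: Multiplier Bootstraps for Subgraph Counts with Coverage Error beyond All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Lunde and Sarkar proved that a fast linear bootstrap built from randomized subgraph counts is consistent for acyclic motifs and simple cycles, provided the computational budget avoids a phase transition. We show that, after a data-driven change of scale and a small randomized change of center, this bootstrap has coverage error $O(\exp(-m^{c}))$. Here $m$ is an effective sample size and $c>0$ depends only on the size of the motif. For non-degenerate counts, the intervals are asymptotically as short as the normal interval with known variance. The result holds for every motif, sparsity level and budget with $m\to\infty$, including the phase transition, and it needs no Cramér condition. Earlier error bounds are polynomial even with exact counting. We also give a faster implementation whose cost, for trees, is optimal in its access model once the average degree is logarithmic.

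## 1 Introduction

Subgraph frequencies are among the most widely used summaries of a network, and in graphon models they play the role of moments (Bickel et al., 2011). A confidence interval for such a moment should be short, cheap to compute, and close to its nominal coverage. Existing methods obtain speed by giving up accuracy of coverage.

Lin, Lunde and Sarkar (2020), henceforth LLS, describe both ends of this trade-off. Consider a motif with $r$ vertices and $s$ edges in a graph with $n$ vertices and sparsity $\rho$. Their fast linear bootstrap approximates the count with $N$ random permutations per vertex. Their Theorem 3 proves it consistent, without a rate, for acyclic motifs and simple cycles. It requires $N\gg 1/(n^2\rho^s)$, excludes the phase transition $N\asymp1/(n\rho^s)$, and uses a different scale factor on each side of the transition. Their slower quadratic bootstrap uses exact counts and has error $o_P(n^{-1/2})+O_P(n^{-2/3}\rho^{-1}\log n)$ in sufficiently dense graphs.

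Our first contribution is to recalibrate the fast bootstrap so that its coverage error is smaller than every power of the effective sample size $m$. In the setting of LLS, $m\asymp\min(n,Nn^2\rho^s)$. The error is therefore $O(\exp(-n^c))$ at and above the phase transition, and $O(\exp\{-(Nn^2\rho^s)^c\})$ below it. One procedure covers all these regimes and all motifs, with no first-order loss in length.

Our second contribution concerns computation. Although the recalibration involves U-statistics of growing order, its expected cost can be made linear in the number of sampled copies of the motif. Combined with sampling along a spanning tree, this reduces the cost of $\sqrt n$-consistent inference from $n\rho^{1-s}\log(n\rho)$ to $n\rho^{r-1-s}$ when $n\rho\ge\log n$. The new cost is $n$ for trees and $n/\rho$ for cycles.

Section 2 reviews earlier work. Section 3 sets up the problem, Section 4 describes the algorithms, and Section 5 states the results. All proofs are in the Supplement.

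## 2 Related work

Bhattacharyya and Bickel (2015) estimate the variance of a count through overlapping copies of the motif, as we do. S. Chatterjee et al. (2025) prove asymptotic normality of exact counts throughout the sparse regime. A. Chatterjee et al. (2024) give a multiplier bootstrap that allows degenerate dense graphons. Barthel and Jentsch (2026) prove bootstrap consistency for generalized U-statistics whose kernels vary with $n$.

The sharpest error bounds we know for exact counts are those of Zhang and Xia (2022). Up to logarithms, they are $1/(n\rho)$ for acyclic motifs and $1/(n\rho^{r/2})$ for cyclic ones. For ordinary incomplete U-statistics, Chen and Kato (2019) give a bootstrap that is valid across the analogous phase transition. The work closest to ours is Shao, Xia and Zhang (2023), who obtain higher-order accuracy for incomplete U-statistics and network moments. Their errors are polynomial and deteriorate as the budget shrinks. For most motifs they need more than $n^2$ kernel evaluations. They also add artificial noise to the statistic, following Lahiri (1993).

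For independent data, coverage error of any fixed polynomial order is classical under smoothness conditions (Withers, 1983; Hall and Martin, 1988). Romano and Wolf (2000) and Ramdas and Martinez-Taboada (2026) construct efficient conservative intervals for a mean, the latter using a pilot sample. Our bound controls overcoverage as well as undercoverage.

Several of our tools are borrowed. Lou, Bresler and Pananjady (2024) truncate a signed kernel and apply rejection sampling to turn an observation with a known noise law into a Gaussian one. Here the noise law is unknown, and we build the kernel from unbiased estimators of powers (Halmos, 1946). Our counting lemma adapts the usual cumulant argument for subgraph counts (Janson et al., 2000, Chapter 6). We also use the Mayer expansion (Scott and Sokal, 2005), its evaluation through connected clusters (Patel and Regts, 2017), and the random selection of one term of a series (Rhee and Glynn, 2015). Our sampler is a version of wedge and path sampling (Seshadhri et al., 2013; Jha et al., 2015).

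## 3 Problem setup and notation

### 3.1 The sparse graphon model

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Given these variables, the entries $A_{ij}=A_{ji}$, $i<j$, are independent, with
$$A_{ij}\sim\mathrm{Bernoulli}\{\rho\,w(X_i,X_j)\}.$$
Here $0<\rho\le1$, and $w\ge0$ is symmetric and measurable with $\rho w\le1$. Both may depend on $n$.

Fix a motif $R$ with $r\ge2$ vertices and $s\ge1$ edges, let $n\ge2r$, and fix a constant $C_0\ge e^r$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ and $C_0$. We write $(x)_k=x(x-1)\cdots(x-k+1)$. The standard normal density, distribution function and quantiles are $\phi$, $\Phi$ and $z_\alpha$. The Hermite polynomials are $\mathrm{He}_k=(-1)^k\phi^{(k)}/\phi$.

### 3.2 Count functionals

For an $r$-set $S\subset[n]$, let $H_S=1(A_S\cong R)$, where $A_S$ is the induced graph. Put
$$\theta=EH_S,\qquad \hat T_n=\binom nr^{-1}\sum_SH_S,\qquad\tau^2=\operatorname{var}\{E(H_{[r]}\mid X_1)\}.$$

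A *design* records the number of times $W_S$ that each $r$-set is examined. Formally, it is a family of nonnegative integer random variables with mean $\lambda>0$, independent of $(A,X)$, such that:

- **(D1)** its law is invariant under relabeling of the vertices;
- **(D2)** $(W_S)_{S\subset V}$ and $(W_S)_{S\subset V'}$ are independent whenever $V\cap V'=\emptyset$;
- **(D3)** $E\prod_S(W_S)_{k_S}\le(C_0\lambda)^{\sum_Sk_S}$ for all integers $k_S\ge0$.

The approximate count is
$$\tilde T_n=\binom nr^{-1}\sum_SY_S,\qquad Y_S=W_SH_S/\lambda .$$

The *complete design* has $W_S=1$. The *Poisson design* has independent $W_S\sim\mathrm{Poisson}(\lambda)$. In the *permutation design* of LLS, each vertex $i$ independently draws $N$ uniform permutations of $[n]\setminus\{i\}$ and cuts each into $\lfloor (n-1)/(r-1)\rfloor$ blocks of size $r-1$. It then examines the union of $\{i\}$ with each block.

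**Lemma 1.** *All three designs satisfy (D1)–(D3). For the permutation design, $\lambda\asymp Nn^{2-r}$ and $\tilde T_n$ is the approximate count of LLS.*

Define the *effective sample size* $m$ by
$$\kappa=\lambda n^r\rho^s,\qquad m_R=\min_{F\subseteq R}n^{|V(F)|}\rho^{|E(F)|},\qquad m=\min(\kappa,m_R),$$
where $F$ ranges over subgraphs with at least one vertex. In particular $m\le n$. Under the assumptions of Section 5, $\kappa$ is the order of the expected number of copies of $R$ that the design finds.

### 3.3 Preliminaries of the proposed procedure

The procedure has one tuning parameter, an integer $L\ge3$. Put $K=L^3$. Let $V_0$ consist of the first $\lceil n/L\rceil$ vertices, and let $V_1$ consist of the remaining $n_1$ vertices.

For $0\le j\le r$, let $M_j(V)$ be the average of $Y_SY_T$ over ordered pairs $S,T\subset V$ with $|S\cap T|=j$. When $|V|=x$, such pairs form a fraction
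$$h_j(x)=\binom rj\binom{x-r}{r-j}\Big/\binom xr\asymp x^{-j}$$
of all pairs. The pilot set $V_0$ supplies a slightly inflated variance estimate,
$$\hat\sigma^2=\Big[\sum_{j=1}^rh_j(n_1)\big\{(1+L^{-1})M_j(V_0)-M_0(V_0)\big\}\Big]_+ .\tag{1}$$

Let $U_k$ be the average of $Y_{S_1}\cdots Y_{S_k}$ over ordered tuples of pairwise disjoint $r$-subsets of $V_1$, with $U_0=1$. Then $EU_k=\theta^k$. Put
$$\hat v=U_1^2-U_2,\qquad\delta=(\hat\sigma^2-\hat v)_+^{1/2}.$$
Define a polynomial $B$ by the following identity of power series, whose right side has no linear or quadratic term:
$$B(z)=1+\sum_{k=3}^KB_kz^k\equiv e^{-U_1z+\hat vz^2/2}\sum_{k=0}^K\frac{U_kz^k}{k!}\pmod{z^{K+1}}.\tag{2}$$

To motivate (2), view the $U_k$ as the moments of a random signed measure. On average they equal the moments of the point mass at $\theta$. Convolving this measure with $N(0,\hat\sigma^2)$ formally gives an Edgeworth-type density with mean $U_1$, variance $\delta^2$ and coefficients $B_k$. If that density is essentially nonnegative, we can draw from it, and the draw should have law $N(\theta,\hat\sigma^2)$. The main difficulty is to control the $B_k$ to growing order when sampled copies overlap. Cutting the graph into $b$ independent pieces would not do, since it retains only a fraction of about $b^{1-r}$ of the sampled copies.

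## 4 Proposed algorithms

### 4.1 Recalibrated linear bootstrap

For $3\le k\le K$, let $p_k=K^{-(r+4)k}$ and
$$f_k(x)=\frac{B_k\,\mathrm{He}_k(x)}{p_k\delta^k}.$$
Let $\bar f_k$ be $f_k$ clipped to $[-1/2,1/2]$.

**Algorithm 1.**

1. Compute $\hat\sigma$, $U_1$, $\hat v$ and $\delta$. If $\delta=0$, return $\check T_n=U_1$.
2. Independently of the data, set $J=k$ with probability $p_k$ for $3\le k\le K$, and set $J=0$ otherwise.
3. If $J=0$, draw $\zeta\sim N(0,1)$. Otherwise compute $B_J$ and draw $\zeta$ from the density proportional to $\phi\,(1+\bar f_J)$.
4. Return $\check T_n=U_1+\delta\zeta$.

Let $\tilde g_1(i)=\binom{n-1}{r-1}^{-1}\sum_{S\ni i}Y_S-\tilde T_n$. If these all vanish, replace them by ones. With independent multipliers $\xi_i\sim N(1,1)$, the bootstrap statistic is
$$\tilde T_n^*=\tilde T_n+\hat b+\frac{\hat c}n\sum_{i=1}^n(\xi_i-1)\tilde g_1(i),\qquad \hat b=\tilde T_n-\check T_n,\qquad\hat c=\frac{n\hat\sigma}{\{\sum_i\tilde g_1(i)^2\}^{1/2}}.$$
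The linear bootstrap of LLS has this form with shift $0$ and scale factor $1$ or $r$.

Write $P^*$ for probability over the multipliers alone. Under $P^*$, $\tilde T_n^*-\tilde T_n$ has law $N(\hat b,\hat\sigma^2)$, so its quantiles $\hat q_\alpha=\hat b+\hat\sigma z_\alpha$ need no simulation. The two-sided bootstrap interval is
$$[\tilde T_n-\hat q_{1-\alpha/2},\ \tilde T_n-\hat q_{\alpha/2}]=[\check T_n-\hat\sigma z_{1-\alpha/2},\ \check T_n+\hat\sigma z_{1-\alpha/2}].\tag{3}$$

### 4.2 Fast precomputation

Suppose the graph is stored in a table with $n$ rows and $\Delta$ columns. Row $i$ contains each neighbor of $i$ once, in arbitrary positions, and is otherwise blank. A *probe* reads one cell of the table or one entry of $A$. We assume
$$E\Delta^{r-1}\le C(n\rho+\log n)^{r-1}.\tag{4}$$
For $w\le C_0$, Chernoff's inequality and a union bound give (4) when $\Delta$ is the maximum degree.

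**Algorithm 2** (for connected $R$). Fix a rooted spanning tree of $R$. Run a Poisson number of independent trials, with mean $\lambda n\Delta^{r-1}/|\mathrm{Aut}(R)|$. In each trial:

1. Map the root to a uniform vertex.
2. Map each other vertex to the content of a uniform cell in the row of its parent's image.
3. If no blank occurs and the map is an isomorphism from $R$ onto an induced graph $A_S$, output $S$.

Each $S$ with $H_S=1$ is output with probability $|\mathrm{Aut}(R)|/(n\Delta^{r-1})$ per trial. By Poisson splitting, the multiplicities of these sets are independent $\mathrm{Poisson}(\lambda)$ variables given the table. The algorithm therefore generates the products $W_SH_S$ of the Poisson design, which are all that Algorithm 1 needs.

## 5 Main results

### 5.1 Theoretical guarantees for the recalibrated bootstrap

**Assumption 1.** $w\le C_0$ and $\theta\ge\rho^s/C_0$.

**Assumption 2.** $\tau\ge\rho^s/C_0$.

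LLS assume a bounded graphon and Assumption 2. Since then $\tau^2\le C\rho^s\theta$, their conditions imply both of ours after enlarging $C_0$. Our first result is preparatory and explains the name given to $m$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every motif and design.*

*(a) (Variance.) $\operatorname{var}(\tilde T_n)\asymp\rho^{2s}/m$.*

*(b) (Central limit theorem.)*
$$\sup_x\Big|P\Big(\frac{\tilde T_n-\theta}{\operatorname{var}(\tilde T_n)^{1/2}}\le x\Big)-\Phi(x)\Big|\le Cm^{-1/(4r+6)}.$$

We now state our main result. A ratio with denominator zero is read as zero.

**Theorem 3.** *Consider any motif and design. Suppose that Assumption 1 holds and $3\le L\le m^{1/(200r)}$.*

*(a) (Coverage.) For every Borel set $\mathcal A\subset\mathbb R$,*
$$\Big|P\Big(\frac{\check T_n-\theta}{\hat\sigma}\in\mathcal A\Big)-\int_{\mathcal A}\phi\Big|\le Ce^{-L}.$$
*Moreover,*
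$$\sup_{0<\alpha<1}\big|P(\tilde T_n-\theta\le\hat q_\alpha)-\alpha\big|\le Ce^{-L},$$
*and the coverage of (3) is within $Ce^{-L}$ of $1-\alpha$.*

*(b) (Length and consistency.) If Assumption 2 also holds, then $|\hat\sigma^2/\operatorname{var}(\tilde T_n)-1|\le C/L$ with probability at least $1-Ce^{-L}$, and*
$$E\sup_x\big|P^*(\tilde T_n^*-\tilde T_n\le x)-P(\tilde T_n-\theta\le x)\big|\le CL^{-1/2}.$$

**Remark 1 (Comparison with LLS).** Their Theorem 3 assumes that $R$ is acyclic with $n\rho\to\infty$, or a simple cycle with $n^{r-1}\rho^r\to\infty$. In both cases $m_R=n$ eventually, so their condition $N\gg1/(n^2\rho^s)$ says exactly that $m\to\infty$. With $L=\lfloor m^{1/(200r)}\rfloor$, part (b) gives their two conclusions for the recalibrated bootstrap, now including the phase transition. Part (a) improves the coverage error from $o(1)$ to $O(\exp\{-m^{1/(200r)}\})$.

**Remark 2 (Broader regimes).** The theorem also covers cliques and all other motifs, dense graphs, and acyclic motifs at constant average degree. Part (a) allows degenerate models such as Erdős–Rényi graphs. For the complete design, it improves the coverage error of Zhang and Xia (2022) throughout their higher-order regime, where $m$ is at least a positive power of $n$.

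**Remark 3 (Tuning and interpretation).** Only a lower bound on $m$ is needed to choose $L$. If $m\ge n^\epsilon$ for some unknown $\epsilon>0$, then $L=\lceil\log^2n\rceil$ is eventually admissible and gives error $O(n^{-\log n})$. The exponential bound concerns the coverage of a randomized interval, and is not claimed for the distance in part (b). We have not optimized the exponent $1/(200r)$, so the guarantee should be read asymptotically.

### 5.2 Results on computation

We charge unit cost for probes, arithmetic operations, hash table operations, and uniform or normal random variables.

**Theorem 4.** *Let $R$ be connected and use the Poisson design. Assume (4), Assumption 1, $3\le L\le m^{1/(200r)}$ and $\kappa\le Lm$. Then Algorithms 1 and 2 compute the interval (3) in expected time at most*
$$C\kappa\,\rho^{\,r-1-s}\Big(1+\frac{\log n}{n\rho}\Big)^{r-1}.$$
*Under Assumption 2, $\operatorname{var}(\tilde T_n)\le(1+Cm_R/\kappa)\operatorname{var}(\hat T_n)$.*

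**Remark 4 (Speedup).** For the same $\kappa$, the sparse implementation of LLS costs $Nn^2\rho\log(n\rho)\asymp\kappa\rho^{1-s}\log(n\rho)$. When $n\rho\ge\log n$, we save a factor $\rho^{2-r}\log(n\rho)$. Letting $\kappa/m_R$ diverge arbitrarily slowly makes (3) asymptotically as short as the normal interval based on the exact count.

For a tree with $n\rho\ge\log n$, the sampler attains relative error $O(Q^{-1/2})$ with $O(Q)$ expected probes, for every $1\le Q\le n$. The next result shows that this rate is optimal in our access model. Write $\theta(\rho)$ to show the dependence on $\rho$.

**Proposition 5.** *Let $w\le C_0$, $\rho\le c$ and $Q\ge1$. There exist $\rho'\in[\rho,2\rho]$ and tables satisfying (4) for the models $(\rho,w)$ and $(\rho',w)$ with the following property. Any adaptive estimator of $\theta$ that makes at most $Q$ expected probes in both models has, in one of them, error at least $c\theta/\sqrt Q$ with probability at least $1/4$.*

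## 6 Conclusion

A smaller computational budget lengthens confidence intervals for subgraph counts. We have shown that their coverage error can nevertheless be kept below every power of the effective sample size. We have not treated smooth functions of several counts or studied finite-sample performance. The optimal cost for cyclic motifs, and for access models that also reveal degrees, is not determined here.

---

# Supplementary Material

## S1 Proof of Lemma 1

The complete and Poisson designs are immediate. For the permutation design, (D1) is clear, and (D2) holds because $W_S$ depends only on permutations drawn by vertices of $S$.

Let $b=\lfloor(n-1)/(r-1)\rfloor$ and $p=b/\binom{n-1}{r-1}$. Each $W_S$ is a sum of $rN$ indicators with mean $p$, so $\lambda=rNp\asymp Nn^{2-r}$. Also $\lambda\binom nr=nNb$. Hence $\tilde T_n$ is the average of $H_S$ over all examined sets, as in LLS.

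Given $k$ distinct $(r-1)$-sets, the probability that all are blocks of one permutation is either zero or
$$\frac{(b)_k\,(r-1)!^k}{(n-1)_{k(r-1)}}\le(e^{r-1}p)^k,$$
where we used $(x)_j\ge(x/e)^j$ for integers $j\le x$. Now let $k=\sum_Sk_S$. The product $\prod_S(W_S)_{k_S}$ is a sum of at most $(rN)^k$ products of $k$ distinct indicators. Grouping the indicators by permutation shows that each product has mean at most $(e^{r-1}p)^k$. This proves (D3). ∎

## S2 Proof of Theorem 2

The array $(Y_S)$ is exchangeable, and its restrictions to disjoint vertex sets are independent.

The *overlap graph* of a tuple $\mathbf S=(S_1,\dots,S_k)$ joins $i$ and $j$ when $S_i\cap S_j\neq\emptyset$. Let $\operatorname{comp}(\mathbf S)$ be its number of components, and call $\mathbf S$ connected if this number is one. For a partition $\pi$ of $[k]$, put
$$E_\pi(\mathbf S)=\prod_{I\in\pi}E\prod_{i\in I}Y_{S_i}.$$

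**Lemma S1.** *Under Assumption 1, for all $1\le b\le k$ and all $\pi$,*
$$\binom nr^{-k}\sum_{\operatorname{comp}(\mathbf S)=b}E_\pi(\mathbf S)\le(C\rho^s)^k\Big(\frac{k^{r+1}}m\Big)^{k-b}.\tag{S.1}$$
*If $k^{r+1}\le m/2$, then also*
$$\binom nr^{-k}\sum_{\operatorname{comp}(\mathbf S)\le b}E\prod_{i=1}^k|Y_{S_i}-\theta|\le(C\rho^s)^k\Big(\frac{k^{r+1}}m\Big)^{k-b}.\tag{S.2}$$

*Proof.* Reorder the tuple so that the smallest indices of its $b$ components come first, in increasing order, and every later set meets an earlier one. The reordering is determined by its last $k-b$ entries, so at most $k^{k-b}$ reorderings occur. It therefore suffices to show, for every $\pi$, that the sum of $E_\pi$ over tuples in which each $S_i$ with $i>b$ meets an earlier set is at most $(Cn^r\rho^s)^k(k^r/m)^{k-b}$.

Let $d_i=\#\{l<i:S_l=S_i\}$. Expand powers of each $W_S$ in falling factorials and apply (D3). Stirling numbers of the second kind are at most the unsigned Stirling numbers of the first kind, so
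$$E\prod_iW_{S_i}\le\prod_i(C_0\lambda+d_i).$$
Next, $H_S\le\sum_\Gamma1(\Gamma\subseteq A)$, where $\Gamma$ ranges over the at most $r!$ copies of $R$ on $S$. Given copies $\Gamma_i$ on $S_i$, let $e_i$ count the edges of $\Gamma_i$ that occur in an earlier copy. Conditioning on $X$ gives
$$E_\pi(\mathbf S)\le\sum_{\Gamma_1,\dots,\Gamma_k}\prod_{i=1}^kC\rho^{s-e_i}(1+d_i/\lambda).$$
This holds for every $\pi$, because restricting to one block can only decrease $d_i$ and $e_i$.

Sum over $\Gamma_k,\Gamma_{k-1},\dots$ in turn. A factor with $i\le b$ has $e_i=d_i=0$, since the first $b$ sets may be kept disjoint, and it contributes at most $Cn^r\rho^s$.

For $i>b$, suppose $S_i$ has $j\ge1$ vertices in the union of the earlier sets. There are at most $(rk)^jn^{r-j}$ such sets. These $j$ vertices and the $e_i$ old edges form a subgraph of $\Gamma_i$, so $n^j\rho^{e_i}\ge m$. The sum of $\rho^{s-e_i}$ is thus at most $Ck^rn^r\rho^s/m$. The sum of $\rho^{s-e_i}d_i/\lambda$ is at most $r!\,k/\lambda\le Ckn^r\rho^s/m$, because $m\le\kappa$. This proves (S.1).

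For (S.2), use $|Y_S-\theta|\le Y_S+\theta$. The expectation of $\prod_i(Y_{S_i}+\theta)$ is a sum of $2^k$ terms of the form $E_\pi(\mathbf S)$. Apply (S.1) and sum the geometric series over the number of components. ∎

Let $\mu_j=EY_SY_T$ for $|S\cap T|=j$, so that $\mu_0=\theta^2$. Define
$$u(x)=\sum_{j=1}^rh_j(x)\mu_j,\qquad v(x)=\sum_{j=1}^rh_j(x)(\mu_j-\mu_0).$$
Then $v(x)$ is the variance of the average of $Y_S$ over a set of $x$ vertices. In particular $v(n)=\operatorname{var}(\tilde T_n)$.

**Lemma S2.** *Under Assumption 1, $u(n)\asymp\rho^{2s}/m$. If Assumption 2 also holds, then $v(n)\asymp\rho^{2s}/m$.*

*Proof.* The upper bounds follow from (S.1) with $k=2$ and $b=1$. Since $W_S^2\ge W_S$,
$$u(n)\ge h_r(n)\,\theta/\lambda\ge c\rho^{2s}/\kappa .$$
Since $E(\tilde T_n\mid A)=\hat T_n$, we have $v(n)\ge\operatorname{var}(\hat T_n)$. As $u(n)=v(n)+\{1-h_0(n)\}\theta^2$, the quantity $u(n)$ is at least its value for the complete design.

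Let $F$ be an induced subgraph of $R$ on $j$ vertices, and let $I=S\cap T$ have size $j$. Given $(X_I,A_I)$, the variables $H_S$ and $H_T$ are independent and identically distributed. The Cauchy–Schwarz inequality and symmetry give
$$EH_SH_T=E\{E(H_S\mid X_I,A_I)^2\}\ge\frac{P(H_S=1,\ A_I\cong F)^2}{P(A_I\cong F)}\ge\frac{(2^{-r}\theta)^2}{C\rho^{|E(F)|}}.$$
Multiplying by $h_j(n)\asymp n^{-j}$ and choosing the best $F$ gives $u(n)\ge c\rho^{2s}/m_R$.

Under Assumption 2, projection onto sums of functions of single $X_i$ gives
$$v(n)\ge r^2\tau^2/n\ge c\{1-h_0(n)\}\theta^2 .$$
Hence $u(n)\le Cv(n)$. ∎

**Lemma S3.** *Under Assumption 1, let $\eta$ be one of the variables*
$$\frac{m^{1/2}}{\rho^s}(\tilde T_n-\theta),\qquad\frac{m^{3/2}}{\rho^{2s}}\,h_j(n)\{M_j([n])-\mu_j\}\quad(1\le j\le r).$$
*For $k\ge2$, its cumulants satisfy $|\operatorname{cum}_k(\eta)|\le(Ck^a)^km^{1-k/2}$, with $a=r+2$ for the first variable and $a=2r+3$ for the others. If $\ell$ is even and $\ell^{12r+24}\le m$, then $\|\eta\|_\ell\le C\sqrt\ell$.*

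*Proof.* The joint cumulant of $Y_{S_1},\dots,Y_{S_k}$ equals
$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,E_\pi(\mathbf S),$$
and it vanishes unless $\mathbf S$ is connected. Since $\sum_\pi(|\pi|-1)!\le k^k$, multilinearity and (S.1) with $b=1$ give the first bound.

For the other variables, apply the same argument to the products $Y_{S_i}Y_{T_i}$. Their joint cumulant vanishes unless the whole $2k$-tuple is connected. Hence
$$|\operatorname{cum}_k\{h_j(n)M_j([n])\}|\le k^k(C\rho^s)^{2k}\{(2k)^{r+1}/m\}^{2k-1},$$
which gives the stated bound.

Finally, the moment–cumulant relation gives, for any $z>0$,
$$E\eta^\ell\le\ell!\,z^{-\ell}\exp\Big\{\sum_{k=2}^\ell|\operatorname{cum}_k(\eta)|\frac{z^k}{k!}\Big\}.$$
Take $z=\sqrt\ell$. The term $k=2$ is at most $C\ell$. For $k\ge3$ we have $m^{1-k/2}\le m^{-k/6}$, so the $k$th term is at most $(C\ell^{2r+4}m^{-1/6})^k/k!\le C^k/k!$. Thus $E\eta^\ell\le\ell^{\ell/2}e^{C\ell}$. ∎

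*Proof of Theorem 2.* Part (a) is Lemma S2. For part (b) we use the following result (Saulis and Statulevičius, 1991, Corollary 2.1). If a standardized variable satisfies $|\operatorname{cum}_k|\le(k!)^{1+\gamma}d^{-(k-2)}$ for all $k\ge3$, then its Kolmogorov distance from $N(0,1)$ is at most $C_\gamma d^{-1/(1+2\gamma)}$. By Lemmas S2 and S3, this applies with $\gamma=r+1$ and $d=c\sqrt m$. ∎

## S3 Proof of Theorem 3

We may assume that $L$ exceeds a large constant, since otherwise the claims hold by enlarging $C$.

The procedure is equivariant under rescaling of the $Y_S$. Throughout this section we therefore divide $Y_S$ and $\theta$ by $\rho^s/\sqrt m$. This replaces $\rho^s$ by $\sqrt m$ in the bounds of Section S2. Those bounds also apply to any subset of $n'\ge2r$ vertices, whose own effective sample size $m'$ lies in $[(n'/n)^rm,\ m]$. Writing $u_1=u(n_1)$ and $v_1=v(n_1)$, we have
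$$\theta\le C\sqrt m,\qquad u_1\asymp1,\qquad0\le v_1\le C,\qquad n\ge m\ge L^{200r}.$$

Let $\ell$ be the smallest even integer that is at least $L^{10/3}$. Let $Z_S=Y_S-\theta$, and define $D_k$ as $U_k$ with $Z_S$ in place of $Y_S$. Then $ED_k=0$ for $k\ge1$, and $U_k=\sum_j\binom kj\theta^{k-j}D_j$. Consequently $\hat v=D_1^2-D_2$, and (2) becomes
$$B(z)\equiv e^{-D_1z+\hat vz^2/2}\sum_{k=0}^K\frac{D_kz^k}{k!}\pmod{z^{K+1}}.\tag{S.3}$$

### S3.1 The two variance estimates

**Lemma S4.** *For $i=0,1$ there is an event $\mathcal G_i$, determined by $(Y_S)_{S\subset V_i}$ and of probability at least $1-Ce^{-\ell}$, such that*
$$|\hat\sigma^2-v_1-u_1/L|\le L^{-2}\quad\text{on }\mathcal G_0,$$
$$|D_1|\le C\sqrt\ell\quad\text{and}\quad|\hat v-v_1|\le L^{-2}\quad\text{on }\mathcal G_1 .$$

*Proof.* Let $V$ be $V_0$ or $V_1$, let $n'=|V|$, and let $\bar Y$ be the average of $Y_S$ over $S\subset V$. Then $m'\ge m/L^r\ge\ell^{12r+24}$. By Lemma S3 and Markov's inequality, with probability at least $1-Ce^{-\ell}$,
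$$|\bar Y-\theta|\le C\sqrt{\ell m/m'},\qquad h_j(n')|M_j(V)-\mu_j|\le C\sqrt\ell\,m\,(m')^{-3/2}\le L^{-3}\quad(1\le j\le r).$$
For $V=V_1$ we have $m'\asymp m$, which gives the bound on $D_1$.

To handle $M_0$, use the identity
$$h_0(n')\{M_0(V)-\theta^2\}=\bar Y^2-\theta^2-\sum_{j=1}^rh_j(n')\{M_j(V)-\theta^2\}.$$
The last sum is within $rL^{-3}$ of $v(n')\le CL^r$. Hence $|M_0(V)-\mu_0|\le CL^{r+2}\sqrt m$. For $j\ge1$ we have $h_j(n_1)\le C/m$ and $h_j(n_1)\le Ch_j(n')$, so
$$h_j(n_1)\big\{|M_j(V)-\mu_j|+|M_0(V)-\mu_0|\big\}\le CL^{-3}.$$
Substitute this into (1) and into $\hat v=\sum_{j\ge1}h_j(n_1)\{M_j(V_1)-M_0(V_1)\}$. ∎

On $\mathcal G_0\cap\mathcal G_1$ it follows that
$$c/L\le\delta^2=\hat\sigma^2-\hat v\le C/L,\qquad c/L\le\hat\sigma^2\le C,\qquad|\hat v|\le C.\tag{S.4}$$

### S3.2 The correction coefficients

**Lemma S5.** *There is an event $\mathcal G\subset\mathcal G_1$, determined by $(Y_S)_{S\subset V_1}$ and with $P(\mathcal G^c)\le CKe^{-\ell}$, on which*
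$$|B_k|\le L^{-20rk}\qquad(3\le k\le K).$$
*Moreover, $ED_k^2\le(Ck^{r+1})^k$ for $1\le k\le K$.*

*Proof.* All sets in this proof lie in $V_1$. Write $D_k=\alpha_k\bar D_k$, where
$$\bar D_k=\binom{n_1}r^{-k}\sum_{\mathbf S\text{ pairwise disjoint}}\ \prod_{i=1}^kZ_{S_i},\qquad\alpha_k=\frac{\{(n_1)_r\}^k}{(n_1)_{rk}}\le2^{rk}.$$
In the expansion of $ED_k^2$, a $2k$-tuple contributes zero if one of its sets meets no other. Every remaining tuple has at most $k$ components. So (S.2) gives the bound on $ED_k^2$.

*Step 1: reduction to connected tuples.* The moment–cumulant relation, applied to formal power series, gives
$$\sum_k\frac{\bar D_kz^k}{k!}=\exp\Big(\sum_{j\ge1}\frac{a_jz^j}{j!}\Big),\qquad a_j=\binom{n_1}r^{-j}\sum_{\mathbf S}\psi(\mathbf S)\prod_{i=1}^jZ_{S_i},\tag{S.5}$$
where
$$\psi(\mathbf S)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}1\{S_i,\ i\in I,\text{ are pairwise disjoint}\}.$$
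The indicator factorizes over components of the overlap graph. As with mixed cumulants of independent families, $\psi(\mathbf S)$ therefore vanishes unless $\mathbf S$ is connected. Also $|\psi|\le j^j$. Hence $|a_j|/j!\le e^j\Sigma_j$, where
$$\Sigma_j=\binom{n_1}r^{-j}\sum_{\mathbf S\text{ connected}}\ \prod_{i=1}^j|Z_{S_i}|.$$

The power $\Sigma_j^\ell$ is a sum over $j\ell$-tuples with at most $\ell$ components. By (S.2), for $j\le K$,
$$\|\Sigma_j\|_\ell\le C^j(K\ell)^{(r+1)j}m^{1-j/2}.$$
Let $\mathcal G$ be the part of $\mathcal G_1$ on which $\Sigma_j\le e\|\Sigma_j\|_\ell$ for all $3\le j\le K$. Markov's inequality gives the stated probability. On $\mathcal G$,
$$|a_j|/j!\le\epsilon^j\quad(3\le j\le K),\qquad\epsilon:=C(K\ell)^{r+1}m^{-1/6}.\tag{S.6}$$

*Step 2: the factors $\alpha_k$.* Let $\gamma$ be an auxiliary $\mathrm{Gamma}(n_1+1,1)$ variable, and write $E_\gamma$ for expectation over it alone. For integers $0\le q\le n_1$ we have $E_\gamma\gamma^{-q}=1/(n_1)_q$. Thus
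$$\alpha_k=E_\gamma\Xi^k,\qquad\Xi=(n_1)_r\,\gamma^{-r}.$$
Put $y=\gamma/n_1$, so that $\Xi=\{1-O(1/n)\}y^{-r}$. Bernstein's inequality gives $\|y-1\|_{2k}\le Ck/\sqrt n$. Also $|y^{-r}-1|\le r|y-1|(1+y^{-r-1})$, and $E_\gamma y^{-q}\le2^q$ for $q\le n_1/2$. By the Cauchy–Schwarz inequality, $\Theta=1+\sqrt n\,|\Xi-1|$ satisfies
$$E_\gamma\Theta^k\le(Ck)^k\qquad(1\le k\le K).\tag{S.7}$$

*Step 3: combining the bounds.* By (S.3) and (S.5), $B_k$ is the $E_\gamma$-mean of the coefficient of $z^k$ in $\exp(\sum_j\beta_jz^j)$, where
$$\beta_1=(\Xi-1)D_1,\qquad\beta_2=\tfrac12(\hat v+\Xi^2a_2),\qquad\beta_j=\Xi^ja_j/j!\quad(j\ge3).$$
Here $a_2=\bar D_2-D_1^2=-\hat v+(\alpha_2^{-1}-1)D_2$ and $\alpha_2=1+O(1/n)$. On $\mathcal G$ we have $|\hat v|\le C$ and $|D_2|\le C\ell$. Since $\Xi\le\Theta$,
$$|\beta_1|\le C\Theta\sqrt{\ell/n},\qquad|\beta_2|\le C\Theta^2\ell/\sqrt n .$$
Together with (S.6) and $n\ge m$, this gives $|\beta_j|\le(\epsilon\Theta)^j$ for all $j\le K$.

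The coefficient of $z^k$ in $\exp\{z/(1-z)\}$ is at most $2^ke$, as one sees by evaluating at $z=1/2$. Using (S.7) and $\ell\le L^4$, we conclude that
$$|B_k|\le e(2\epsilon)^kE_\gamma\Theta^k\le(CK\epsilon)^k\le(CL^{10-26r})^k\le L^{-20rk}.\qquad∎$$

### S3.3 Proof of part (a)

Condition on pilot data in $\mathcal G_0$. Then $\hat\sigma$ is a constant, and the law of $(Y_S)_{S\subset V_1}$ is unchanged. Let $G$ denote a standard normal variable.

*Step 1: clipping has a negligible effect.* On $\mathcal G$, (S.4) and Lemma S5 give
$$\frac{|B_k|}{p_k\delta^k}\le\big(CL^{-20r+3(r+4)+1/2}\big)^k\le L^{-2k}.$$
We have $|\mathrm{He}_k(x)|=|E(x+\mathrm iG)^k|\le(|x|+\sqrt k)^k$ and $E\,\mathrm{He}_k(G)^2=k!$. It follows that $|f_k(x)|\le1/2$ for $|x|\le\sqrt K$, and that $Ef_k(G)^2\le1$. By the Cauchy–Schwarz inequality,
$$\int|f_k-\bar f_k|\,\phi\le P(|G|>\sqrt K)^{1/2}\le2e^{-K/4}.$$
Since $\int f_k\phi=0$, the normalized density used in Algorithm 1 is within $4e^{-K/4}$ of $\phi\,(1+f_k)$ in $L^1$.

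Now average over $J$. On $\mathcal G$, the density of $\check T_n-\theta$ given the data is within $4e^{-K/4}$ in $L^1$ of the signed density
$$q(y)=\frac{\phi(x)}\delta\Big\{1+\sum_{k=3}^KB_k\delta^{-k}\mathrm{He}_k(x)\Big\},\qquad x=\frac{y-D_1}\delta .$$
Let $\phi_{\hat\sigma}$ be the $N(0,\hat\sigma^2)$ density, and put $g=E(q\,1_{\mathcal G})-\phi_{\hat\sigma}$. The total variation distance between the law of $\check T_n-\theta$ and $N(0,\hat\sigma^2)$ is at most
$$P(\mathcal G^c)+4e^{-K/4}+\|g\|_1.\tag{S.8}$$

The expression in braces has $L^2(\phi)$ norm at most $2$. On $\mathcal G$ we also have $|D_1|\le K/2$ and $\delta\le1$. Another application of the Cauchy–Schwarz inequality, together with $\hat\sigma\le C$, gives
$$\int_{|y|>K}|g(y)|\,dy\le Ce^{-K/4}.\tag{S.9}$$

*Step 2: the Fourier transform.* Since $\int e^{\mathrm itx}\mathrm{He}_k(x)\phi(x)\,dx=(\mathrm it)^ke^{-t^2/2}$, the Fourier transform of $q$ is
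$$\mathcal Fq(t)=e^{\mathrm itD_1-\delta^2t^2/2}B(\mathrm it)=e^{-\hat\sigma^2t^2/2}\,\Psi(\mathrm it),\qquad\Psi(z):=e^{D_1z-\hat vz^2/2}B(z).$$
By (S.3), the Taylor polynomial of $\Psi$ of degree $K$ is exactly $\sum_{k\le K}D_kz^k/k!$, which has mean $1$. On $\mathcal G$, using $k!\le K^k$,
$$|B(z)|\le\exp(KL^{-20r}|z|)\le\exp(|z|/L^2).\tag{S.10}$$

*Step 3: high frequencies.* Let $\Lambda=L^{6/5}$. For $|t|\ge\Lambda$, (S.4) and (S.10) show that $|\mathcal Fq(t)|1_{\mathcal G}$ and $e^{-\hat\sigma^2t^2/2}$ are both at most $e^{-ct^2/L}$. Therefore
$$\int_{|t|>\Lambda}|\mathcal Fg(t)|\,dt\le C\exp(-cL^{7/5}).\tag{S.11}$$

*Step 4: low frequencies.* On $\mathcal G$, for $|z|=2\Lambda$,
$$|\Psi(z)|\le\exp(C\Lambda\sqrt\ell+C\Lambda^2)\le\exp(CL^{43/15}).$$
By Cauchy's estimate, on $|z|\le\Lambda$ the Taylor remainder after degree $K=L^3$ is at most $2^{-K}\exp(CL^{43/15})\le e^{-K/2}$.

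For $k\ge1$, the identity $ED_k=0$ gives $|E(D_k1_{\mathcal G})|\le\|D_k\|_2\,P(\mathcal G^c)^{1/2}$. So for $|t|\le\Lambda$, Lemma S5 yields
$$\begin{aligned}\big|E\{\Psi(\mathrm it)1_{\mathcal G}\}-1\big|&\le e^{-K/2}+P(\mathcal G^c)^{1/2}\sum_{k=0}^K\frac{\Lambda^k\|D_k\|_2}{k!}\\&\le e^{-K/2}+\exp(CK\log K-\ell/2)\le2e^{-K/2}.\end{aligned}$$
The last step uses $\ell\ge L^{10/3}$. Thus $|\mathcal Fg(t)|\le2e^{-K/2}$ for $|t|\le\Lambda$.

*Step 5: conclusion.* Fourier inversion, Step 4 and (S.11) give $\|g\|_\infty\le C\exp(-cL^{7/5})$. By (S.9),
$$\|g\|_1\le2K\|g\|_\infty+Ce^{-K/4}\le Ce^{-L}.$$
Hence (S.8) is at most $Ce^{-L}$, uniformly over $\mathcal G_0$. Dividing by $\hat\sigma$, integrating over the pilot data and adding $P(\mathcal G_0^c)$ proves the first claim.

On $\mathcal G_0$ we have $\hat\sigma>0$, and $\tilde T_n-\theta\le\hat q_\alpha$ is equivalent to $(\check T_n-\theta)/\hat\sigma\le z_\alpha$. The coverage statements follow. ∎

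### S3.4 Proof of part (b)

Write $v=v(n)$, so that $v\asymp1$ by Lemma S2. The formula for $h_j$ gives $h_j(n_1)/h_j(n)=1+O(1/L)$. Hence
$$|v_1-v|\le CL^{-1}\{u(n)+\theta^2/n\}\le C/L.$$
By Lemma S4, $|\hat\sigma^2/v-1|\le C/L$ on $\mathcal G_0$.

By exchangeability, $\operatorname{cov}(Y_S,\tilde T_n)=v$ for every $S$. Therefore $E(U_1-\tilde T_n)^2=v_1-v\le C/L$. The conditional density of $\zeta$ is at most $3\phi$. Since $\hat b=\tilde T_n-U_1-\delta\zeta$, (S.4) gives
$$E\big(|\hat b|\,1_{\mathcal G_0\cap\mathcal G_1}\big)\le CL^{-1/2}.$$
On $\mathcal G_0$, the Kolmogorov distance between $N(\hat b,\hat\sigma^2)$ and $N(0,v)$ is at most $C(|\hat b|+L^{-1})$. By Theorem 2(b), the distance between $N(0,v)$ and the law of $\tilde T_n-\theta$ is at most $Cm^{-1/(4r+6)}\le C/L$. The triangle inequality completes the proof. ∎

## S4 Proofs of Theorem 4 and Proposition 5

We return to the original scale.

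*Proof of Theorem 4.* Each trial of Algorithm 2 takes constant time. By (4), the expected number of trials is at most
$$C\lambda n(n\rho+\log n)^{r-1}=C\kappa\,\rho^{\,r-1-s}\Big(1+\frac{\log n}{n\rho}\Big)^{r-1}.$$
Since $s\ge r-1$, it remains to show that Algorithm 1 has expected cost $O(\kappa)$. Call $S$ *sampled* if $Y_S>0$. The expected number of sampled sets is at most $C\kappa$.

For $0\le i\le r$ and $V\in\{V_0,V_1\}$,
$$\sum_{I\subset V,\ |I|=i}\Big(\sum_{I\subset S\subset V}Y_S\Big)^2=\sum_{j\ge i}\binom ji\sum_{S,T\subset V,\ |S\cap T|=j}Y_SY_T .$$
The left sides are obtained by hashing the $2^r$ subsets of each sampled set. Solving this triangular system gives every $M_j(V)$. So step 1 has expected cost $O(\kappa)$.

Suppose $J=k\ge3$. The identity (S.5) also holds with $Y_S$ in place of $Z_S$. It reduces the computation of $U_1,\dots,U_k$, and hence of $B_k$, to $O(k^3)$ arithmetic operations and sums over connected $j$-tuples of sampled sets with $j\le k$. Since $\lambda Y_S\ge1$ for a sampled set, (S.1) bounds the expected number of such tuples by
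$$(C\kappa)^j(j^{r+1}/m)^{j-1}\le\kappa\,(CK^{r+2})^j,$$
where we used $\kappa/m\le L\le K$.

Every connected $j$-tuple arises from a connected $(j-1)$-tuple by inserting a set that meets it. Using the lists of sampled sets through each vertex, we can therefore enumerate these tuples, generating each at most $rj^2$ times. Evaluating $\psi$ costs at most $(Cj)^j$. The expected cost given $J=k$ is thus at most $\kappa(CK^{r+3})^k$. As $J$ is independent of the data, the overall expected cost of computing $B_J$ is at most
$$\sum_{k=3}^Kp_k\,\kappa(CK^{r+3})^k=\kappa\sum_{k=3}^K(C/K)^k\le C\kappa .$$
To draw $\zeta$, propose $x\sim N(0,1)$ and accept it with probability $\{1+\bar f_J(x)\}/2\ge1/4$. This takes at most four proposals on average.

Finally, for the Poisson design,
$$\operatorname{var}(\tilde T_n)-\operatorname{var}(\hat T_n)=\frac{\theta}{\lambda\binom nr}\le\frac{C\rho^{2s}}\kappa .$$
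Theorem 2(a), applied to the complete design, gives $\operatorname{var}(\hat T_n)\ge c\rho^{2s}/m_R$. This proves the last claim. ∎

*Proof of Proposition 5.* Let $\epsilon=(160Q)^{-1/2}$ and $\rho'=(1+\epsilon)\rho$. Draw a graph from the model $(2\rho,w)$ and store it in a table whose width is its maximum degree. Retain each edge independently with probability $1/2$ in the first model and $(1+\epsilon)/2$ in the second. Replace deleted edges by blanks. This produces the two models, with tables satisfying (4).

Condition on the original table and on the estimator's own randomness, and stop the estimator after $10Q$ probes. Each probe reveals at most one retention indicator. The Kullback–Leibler divergence of $\mathrm{Bernoulli}\{(1+\epsilon)/2\}$ from $\mathrm{Bernoulli}(1/2)$ is at most $\epsilon^2$. By the chain rule, the two transcripts have divergence at most $10Q\epsilon^2=1/16$. By Pinsker's inequality, their total variation distance is less than $1/5$.

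Hence in one model the stopped estimator errs by at least $|\theta(\rho')-\theta(\rho)|/2$ with probability at least $2/5$. By Markov's inequality, stopping changes the output with probability at most $1/10$.

It remains to separate the parameters. The quantity $\theta(\rho)$ is a constant multiple of
$$E\prod_{ij\in E(R)}\rho w(X_i,X_j)\prod_{ij\notin E(R)}\{1-\rho w(X_i,X_j)\}.$$
Where the integrand is positive, the derivative of its logarithm with respect to $\log\rho$ is at least $s-\binom r2C_0\rho/(1-C_0\rho)$. This is at least $1/2$ for small $\rho$. Thus $\theta(\rho')\ge(1+\epsilon)^{1/2}\theta(\rho)$, and so $\theta(\rho')-\theta(\rho)\ge c\epsilon\,\theta(\rho')$. ∎
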